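# Monte Carlo Bayes Factors That Satisfy the Turing–Good Identities to Exponential Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo $p$-value is exactly valid for any number of simulations. For a computed Bayes factor, validity means calibration, which the Turing–Good identities are used to check. We show that the simulations spent on such a check can enforce calibration. We consider two arbitrary models and $n$ independent prior-predictive draws from each, and we average all probabilities over these draws and over auxiliary randomization. For $n\ge200$ and $e^{-n}\le\delta\le n^{-2}$, any Bayes factor program, correct or not, can be converted into a single reported number with calibration error at most $\delta$. At every prior odds, the square root of its error probability exceeds that of the best threshold on the program by $O(\sqrt{\log(1/\delta)/n})$, and this order is minimax optimal. For $\delta=e^{-rn}$ we determine the exact asymptotic price on countably generated sample spaces. It is a ceiling on the reportable evidence in each direction, given by a Kullback–Leibler projection. One procedure attains the resulting bound for every model pair and all prior odds. Zero calibration error for all pairs forces the report to equal one.

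## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ have prior predictive distributions $P_1$ and $P_2$. Their Bayes factor $B=dP_1/dP_2$ is *calibrated*: a value $b$ is $b$ times as probable under $\mathcal H_1$ as under $\mathcal H_2$. This is what permits a reader to take it at face value. For mutually absolutely continuous models, taking moments gives the Turing–Good identities (Good, 1985),
$$
\mathbb E_{\mathcal H_2}[B^t]=\mathbb E_{\mathcal H_1}[B^{t-1}].
$$

The number returned by a program need not have this property, and several diagnostics look for violations by simulating from both models (Schad et al., 2023; Sekulovski et al., 2024; Modrák et al., 2025; Barsode, 2026). Okada (2026) proved that $t=\frac12$ is the only exponent at which the two-sided moment check has uniformly bounded variance. With $n$ draws per model, that check tests one identity to accuracy of order $n^{-1/2}$.

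Significance testing offers more. Ranking an observed statistic among simulated ones gives an exactly valid $p$-value, whatever the statistic and however few the simulations (Dwass, 1957; Barnard, 1963). A poor statistic costs only power. This suggests the question studied here: *can simulation make a Bayes factor valid by construction, and how much evidence must be given up?*

The closest methods recalibrate a score from labelled examples (Zadrozny and Elkan, 2001; Brümmer and du Preez, 2006; Cranmer et al., 2015). For histogram binning with $k$ bins, Gupta and Ramdas (2021) prove a distribution-free calibration error of order $\sqrt{k\log(2k)/n}$. Venn–Abers predictors are exactly calibrated, but they return two numbers, and which one is calibrated depends on the unknown label (Vovk and Petej, 2014). Monte Carlo e-values control error under the null model (see, e.g., Bortolato, 2026).

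For a single probability forecast with an unknown base rate, calibration error of order $n^{-1/2}$ is unavoidable. A Bayes factor involves no base rate. We show that the barrier then disappears, provided that the simulations are treated as part of the experiment, as they are for Monte Carlo tests. There are three results.

1. **Exponentially accurate calibration at optimal cost (Theorem 3.4).** For $n\ge200$ and $e^{-n}\le\delta\le n^{-2}$, an explicit procedure turns any program into a report with calibration error at most $\delta$ for every model pair. Its loss against the best threshold on the program is $O(\sqrt{\log(1/\delta)/n})$ on the square-root scale of error probabilities. A matching lower bound holds already for binary data.

2. **The exact price of an exponential guarantee (Theorem 4.5).** Calibration error $e^{-rn}$ confines the report asymptotically to an interval determined by $r$ and the model pair. On countably generated spaces this is the only price: one procedure attains the best error probabilities compatible with that interval, for every pair and all prior odds.

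3. **Exact calibration (Corollary 2.3 and Proposition 4.6).** An informative report cannot be exactly calibrated for all pairs. On a finite sample space it can be, if the number of simulations may be random and the half-order overlap is known to be at most $\rho_0<1$. The sharp ceiling on the evidence is then $\rho_0^{-2}$.

Section 2 defines calibration error and identifies the obstruction to exactness. Section 3 gives the finite-sample theory, Section 4 gives the exact limits, and Section 5 discusses their scope.

## 2. Calibration and the Turing–Good identities

### 2.1 Setup and basic properties

A *pair* $P=(P_1,P_2)$ consists of two probability measures on $(\mathcal X,\mathcal A)$. We do not assume absolute continuity. A *procedure with budget $n$* receives an observation $X$ and, independently of it, $n$ i.i.d. draws from each $P_j$. It may randomize, and it reports $\widehat B\in(0,\infty)$.

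Let $Q_j$ be the law of $\widehat B$ when $X\sim P_j$, averaged over the simulations and the randomization. We call $Q=(Q_1,Q_2)$ *calibrated* if $Q_1(db)=b\,Q_2(db)$, and define its *defect* by
$$
\operatorname{def}(Q):=\int\frac{|Q_1(db)-b\,Q_2(db)|}{1+b}
=\int|\pi-\hat\pi|\,d\mu. \tag{1}
$$
Here $\mu=Q_1+Q_2$, $\pi=dQ_1/d\mu$ and $\hat\pi(b)=b/(1+b)$. At equal prior odds, $\pi$ is the true posterior probability of $\mathcal H_1$ given the report, and $\hat\pi$ is the claimed one. Thus the defect is twice the expected calibration error. It is a seminorm on pairs of signed measures, and is at most $2$ for probability measures. A procedure is *$\delta$-calibrated* if its defect is at most $\delta$ for every pair $P$.

**Lemma 2.1 (Meaning of a small defect).** *Suppose $\operatorname{def}(Q)\le\delta$.*

*(i) There is a calibrated pair $Q^\circ$ with $\mathrm{TV}(Q_j,Q_j^\circ)\le4\delta$ for $j=1,2$.*

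*(ii) If $\widehat B\in[1/n,n]$, then for every real $t$,*
$$
\bigl|\mathbb E_{\mathcal H_2}[\widehat B^t]-\mathbb E_{\mathcal H_1}[\widehat B^{t-1}]\bigr|\le(n^{|t|}+n^{|t-1|})\,\delta .
$$

*Proof.* (i) The measures $\hat\pi\mu$ and $(1-\hat\pi)\mu$ satisfy the calibration equation and lie within $L^1$ distance $\delta$ of $Q_1$ and $Q_2$. Their masses are $1+a$ and $1-a$, with $|a|\le\delta$. By symmetry take $a\ge0$. Add masses $2a$ and $4a$, respectively, at $b=\frac12$, and divide by $1+3a$. The resulting $Q_j^\circ$ shares mass at least $(1-\delta)/(1+3\delta)\ge1-4\delta$ with $Q_j$.

(ii) Integrate $b^{t-1}(1+b)$ against the signed measure in (1). ∎

The constant report $1$ is calibrated, so we also need a measure of usefulness. A test that chooses $\mathcal H_1$ with probability $\phi$ has *error point*
$$
z_P(\phi)=(\alpha,\beta):=(P_2\phi,\;P_1(1-\phi)).
$$
If $\mathcal H_2$ has prior probability $q$, the error probability of the test is $\ell_q(\alpha,\beta):=q\alpha+(1-q)\beta$. A reader who takes $\widehat B$ at face value has error probability
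$$
\widehat R(q):=q\,Q_2(\widehat B>c)+(1-q)\,Q_1(\widehat B\le c),\qquad c=\frac q{1-q},\quad 0<q<1 .
$$

### 2.2 The obstruction to exact calibration

**Lemma 2.2 (Range restriction).** *Suppose $P_1\le bP_2$ and a procedure has defect at most $\delta$ at $P$. For $b'>b$,*
$$
Q_1(\widehat B\ge b')+Q_2(\widehat B\ge b')\le\frac{(1+b)(1+b')}{b'-b}\,\delta .
$$
*If instead $P_2\le bP_1$, the same bound holds for the event $\widehat B\le1/b'$.*

*Proof.* The simulations have the same law under both hypotheses, so $Q_1\le bQ_2$. Hence $\pi\le b/(1+b)$, whereas $\hat\pi\ge b'/(1+b')$ on $[b',\infty)$. Apply (1). The second claim is symmetric. ∎

**Corollary 2.3 (Exactness forces a trivial report).** *A procedure with zero defect for every pair reports $1$ almost surely. This remains true if it may use any almost surely finite number of simulations.*

*Proof.* Given $P$, put $\bar P=(P_1+P_2)/2$. At the pair $(\bar P,\bar P)$, Lemma 2.2 shows that stopping after $k$ draws with $\widehat B\ne1$ has probability zero for each $k$. Since $P_j\ll\bar P$, the same holds at $P$. ∎

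## 3. Enforcing the identities with finitely many simulations

A *program* is any real-valued statistic $S$. It may be random, provided that it is run in the same way, with independent seeds, on the observation and on each simulated dataset. A *monotone test* is $\phi(S)$ for a nondecreasing $\phi:\mathbb R\to[0,1]$. Our benchmark is
$$
R_S(q):=\inf_{\phi\text{ monotone}}\ell_q(z_P(\phi)).
$$
If $S$ is a strictly increasing function of the true Bayes factor, this is the Bayes risk.

The plan is to choose a convex polygon of target error points from a pilot sample. We then construct nested tests whose true error points equal the targets up to an exponentially small bias. The slopes of the polygon are then, to the same accuracy, the Bayes factors of the regions between successive tests.

### 3.1 Nested tests with room for correction

For $u\ge0$ define
$$
T_u(\alpha,\beta):=\bigl((\sqrt\alpha+u)^2,(\sqrt\beta+u)^2\bigr).
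$$
These maps are coordinatewise increasing and concave, and $T_uT_v=T_{u+v}$. Write $\operatorname{up}(V):=\operatorname{conv}(V)+[0,\infty)^2$. Concavity and Minkowski's inequality give, respectively,
$$
T_uz\in\operatorname{up}(V),\quad T_vV\subset\operatorname{up}(V')\quad\Longrightarrow\quad T_{u+v}z\in\operatorname{up}(V'), \tag{2}
$$
$$
\sqrt{\ell_q(T_uz)}\le\sqrt{\ell_q(z)}+u. \tag{3}
$$
Let $\hat z(\phi)$ denote the error point under the empirical distributions of a pilot sample.

**Lemma 3.1 (Adjustable nested tests).** *Given a pilot and $\eta>0$, one can construct targets $y_0=(0,1),y_1,\dots,y_k,y_{k+1}=(1,0)$ with $k\le2\eta^{-2}$, and affine maps $\psi_1,\dots,\psi_k$ from $[-1,1]^2$ to monotone tests, with the following properties.*

*(a) For $1\le i<k$, $\psi_i(\xi)\le\psi_{i+1}(\xi')$ for all $\xi,\xi'$.*

*(b) For $1\le i\le k$ there is a point $z_i$, with $z_i$ and $T_\eta z_i$ in $[0,1]^2$, such that*
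$$
\hat z(\psi_i(\xi))=y_i+A_i\xi,\qquad y_i=z_i+\tfrac14s_i,\quad A_i=\tfrac14\operatorname{diag}(s_i),\quad s_i=T_\eta z_i-z_i .
$$

*(c) Every monotone test satisfies $T_{3\eta}\hat z(\phi)\in\operatorname{up}\{y_0,\dots,y_{k+1}\}$.*

*Proof.* *The empirical curve.* The points $\hat z(\phi)$ fill a convex polygon whose vertices come from indicators of upper half-lines. Parametrize its lower boundary $z(t)=(\alpha(t),\beta(t))$ by $t=1+\alpha-\beta\in[0,2]$. Interpolating between the nested indicators gives monotone tests $\phi_t$, increasing in $t$, with $\hat z(\phi_t)=z(t)$. Both coordinates are convex in $t$, with $\alpha$ nondecreasing and $\beta$ nonincreasing. Each $\ell_q(z(t))$ is therefore convex and $1$-Lipschitz.

For $a<c$, let $q\in[0,1]$ be the unique solution of $\ell_q(z(a))=\ell_q(z(c))$. For $t\in[a,c]$ put
$$
\Gamma(a,t,c):=\ell_q(z(a))-\ell_q(T_\eta z(t))\le\min(t-a,c-t)-\eta^2. \tag{4}
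$$
Say that $t$ *protrudes from* $(a,c)$ if $\Gamma(a,t,c)\ge0$. We use two facts.

- (F1) If $\Gamma(a,t,c)\le0$, then $T_\eta z(t)\in\operatorname{up}\{z(a),z(c)\}$. Indeed, that set is defined by $\alpha\ge\alpha(a)$, $\beta\ge\beta(c)$ and $\ell_q\ge\ell_q(z(a))$. If $\Gamma<0$, the point lies in its interior.
- (F2) If $t$ protrudes from $(a,c)$, it protrudes from every larger interval $(a',c')$. Otherwise $T_\eta z(t)$ lies in the interior of $\operatorname{up}\{z(a'),z(c')\}$. For the $q$ belonging to $(a,c)$, convexity gives $\ell_q\ge\ell_q(z(a))$ at both $z(a')$ and $z(c')$. Hence $\Gamma(a,t,c)<0$, a contradiction.

*Choice of vertices.* Start from $a_0=0$. Let $a_i$ be the first $c\in(a_{i-1},2]$ at which $\max_t\Gamma(a_{i-1},t,c)=0$, and let $t_i$ be a maximizer. Stop, at index $I$, when no further such $c$ exists. By (4), $t_i$ is interior to its interval and $a_i-a_{i-1}\ge2\eta^2$, so $I\le\eta^{-2}$. The maximum is continuous in $c$ and initially negative. Thus (F1) gives
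$$
T_\eta z(t)\in\operatorname{up}\{z(a_0),\dots,z(a_I),z(2)\}\quad\text{for all }t .
$$

Consider the list $0,t_1,a_1,\dots,t_I,a_I,2$, without repeating $2$. Delete every $a_i\in(0,2)$ that does not protrude from its two neighbours. These neighbours are never deleted. Write $z_0,\dots,z_{k+1}$ for the surviving points of the curve and $\varphi_0,\dots,\varphi_{k+1}$ for their tests. Then $k\le2I$. By (F2), each interior survivor protrudes from its surviving neighbours. By (F1) and (2),
$$
T_{2\eta}z(t)\in\operatorname{up}\{z_0,\dots,z_{k+1}\}\quad\text{for all }t. \tag{5}
$$

*The adjustable tests.* For $1\le i\le k$, protrusion makes the triangle $z_{i-1}z_iz_{i+1}$ nondegenerate. This triangle contains the axis-parallel rectangle with opposite corners $z_i$ and $T_\eta z_i$. Indeed, protrusion gives the inequality for the side opposite $z_i$. The other two sides impose inequalities of the form $\ell_{q'}\ge\ell_{q'}(z_i)$ with $q'\in[0,1]$, which hold throughout the rectangle.

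Define $y_i$ and $A_i$ as in (b). The point $y_i+A_i\xi$ lies in the rectangle shrunk by one half towards $z_i$, so its barycentric weight on $z_i$ is at least $\frac12$. Apply its barycentric weights to $\varphi_{i-1},\varphi_i,\varphi_{i+1}$ to define $\psi_i(\xi)$. This gives (b), and (a) follows from
$$
\tfrac12(\varphi_{i-1}+\varphi_i)\le\psi_i(\xi)\le\tfrac12(\varphi_i+\varphi_{i+1}).
$$
Finally, every $\hat z(\phi)$ is coordinatewise at least some $z(t)$, and $T_\eta z_i\ge y_i$. Hence (c) follows from (5) and (2). ∎

### 3.2 Removing the bias of the pilot

**Lemma 3.2 (Square-root deviations).** *Let $\widehat F$ be the empirical distribution of $m$ i.i.d. draws from a law $F$ on $\mathbb R$, and let $u>0$. For a fixed $\phi$ with values in $[0,1]$,*
$$
\mathbb P\Bigl(\bigl|(\widehat F\phi)^{1/2}-(F\phi)^{1/2}\bigr|>u\Bigr)\le2e^{-mu^2}.
$$
*The probability that this deviation occurs for some nondecreasing $\phi$ is at most $2me^{-mu^2}$. The same holds for nonincreasing $\phi$.*

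*Proof.* Hoeffding (1963, Theorem 1) bounds each tail at level $a$ by $\exp\{-m\,\mathrm{kl}(a,F\phi)\}$, where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. Since $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$, the first claim follows.

For half-lines, the quantile transform reduces the second claim to the uniform empirical distribution function $G_m$. An upward deviation implies $G_m((\sqrt{i/m}-u)^2)\ge i/m$ for some $i\le m$ with $\sqrt{i/m}>u$. A downward deviation implies $G_m((\sqrt{i/m}+u)^2)\le i/m$ for some $0\le i<m$. Each of these events has probability at most $e^{-mu^2}$. A monotone $\phi$ is a mixture of indicators of half-lines, and $(a,p)\mapsto(\sqrt a-\sqrt p)^2$ is jointly convex. ∎

Fix integers $d,m\ge1$ and put $\eta=60/\sqrt m$. Use a pilot of $dm$ draws per model, followed by $d$ independent batches of $m$ draws per model. Call the pilot *good* if, for every monotone test, the square roots of corresponding coordinates of $\hat z(\phi)$ and $z_P(\phi)$ differ by at most $1/\sqrt m$. By Lemma 3.2,
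$$
\mathbb P(\text{pilot is not good})\le4dm\,e^{-d}. \tag{6}
$$

Fix $i\in\{1,\dots,k\}$ and suppress this index. Define a vector $c$ and a matrix $M$ by
$$
c+M\xi:=A^{-1}\{\hat z(\psi(\xi))-z_P(\psi(\xi))\}.
$$
Then
$$
z_P(\psi(\xi))=y+A(\xi-c-M\xi), \tag{7}
$$
so the target is attained at a fixed point of $\xi\mapsto c+M\xi$. Replacing $P$ by the empirical distributions of batch $j$ gives unbiased estimates $(c_j,M_j)$. We estimate the Neumann series for the fixed point by
$$
\hat\xi:=\sum_{l=1}^d\binom dl^{-1}\sum_{j_1<\dots<j_l}M_{j_1}\cdots M_{j_{l-1}}c_{j_l}. \tag{8}
$$
Let $\tilde\xi$ be $\hat\xi$ with both coordinates clipped to $[-1,1]$.

**Lemma 3.3 (Exponentially small bias).** *Conditionally on a good pilot,*
$$
\|\mathbb E\,z_P(\psi(\tilde\xi))-y\|_\infty\le e^{-d}.
$$

*Proof.* We use the supremum norm and its operator norm. Let $h$ be the maximum of $\|c+M\xi\|$ over the four corners of $[-1,1]^2$, and define $h_j$ in the same way. Comparing opposite corners shows that $\|c\|,\|M\|\le h$ and $\|c_j\|,\|M_j\|\le h_j$.

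If $x$ is a coordinate of $z_i$, the corresponding coordinate of $\hat z(\psi(\xi))$ is at most $(\sqrt x+\eta)^2$. Changing its square root by at most $u$ changes it, after multiplication by $A^{-1}$, by at most
$$
\frac{4\{2u(\sqrt x+\eta)+u^2\}}{2\eta\sqrt x+\eta^2}\le g(u/\eta),\qquad g(v):=8v+4v^2 .
$$
In particular, $h\le g(1/60)<e^{-1}$.

Let $Z_j/m$ be the largest squared difference between the square roots of the batch-$j$ and true error probabilities, over both coordinates of the four corner tests. Lemma 3.2 gives $\mathbb P(Z_j>v)\le16e^{-v}$, and therefore $\mathbb Ee^{Z_j/2}\le8$. Moreover,
$$
h_j\le g\bigl((1+\sqrt{Z_j})/60\bigr).
$$
The right side is positive, increasing and concave in $Z_j$, and is below $\frac12$ at $Z_j=25/4$. The averages over batches therefore satisfy $\bar h\le\frac12\max(1,4\bar Z/25)$.

Maclaurin's inequality states that the average of the products of $l$ out of $d$ nonnegative numbers is at most the $l$th power of their mean. Applied to (8), it gives
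$$
\|\hat\xi\|\le\sum_{l=1}^d\bar h^{\,l}\le\max(1,4\bar Z/25)^d .
$$
Clipping therefore occurs only when $\bar Z>25/4$. On that event the last bound is at most $e^{d(\bar Z-25/4)/2}$. Hence
$$
\mathbb E\|\tilde\xi-\hat\xi\|\le(8e^{-25/8})^d\le e^{-d}.
$$
Independence of the batches gives $\mathbb E\hat\xi=\sum_{l=0}^{d-1}M^lc$, so $\mathbb E\hat\xi-c-M\mathbb E\hat\xi=-M^dc$. By (7) and $\|A\|\le\frac14$, the bias is at most $\frac14\{h^{d+1}+(1+h)e^{-d}\}\le e^{-d}$. ∎

### 3.3 The procedure and its optimality

> **Algorithm 1: A calibrated Monte Carlo Bayes factor.**
>
> **Input:** simulators for both models, a program $S$, an observation $X$, a budget $n$ and a tolerance $\delta$.
>
> **Step 1.** If $400\sqrt{\log(1/\delta)/n}\ge1$, report $1$. Otherwise set $d=\lceil\log(6n/\delta)\rceil$, $m=\lfloor n/(2d)\rfloor$ and $\eta=60/\sqrt m$. Draw the pilot and the $d$ batches.
>
> **Step 2.** Apply Lemma 3.1. Keep the targets that are vertices of the greatest convex minorant of all targets, and renumber them $y_0,\dots,y_{k+1}$. Let $b_i$ be the absolute slope of the segment from $y_{i-1}$ to $y_i$.
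>
> **Step 3.** Use (8) to compute $\hat\psi_i=\psi_i(\tilde\xi_i)$ for $1\le i\le k$. Put $\hat\psi_0=0$ and $\hat\psi_{k+1}=1$.
>
> **Step 4.** Evaluate $s=S(X)$ and draw $U$ uniformly on $(0,1)$. Report $\widehat B=b_i$, where $\hat\psi_{i-1}(s)<U\le\hat\psi_i(s)$.

**Theorem 3.4 (Optimal finite-sample calibration).** *Let $n\ge200$, $e^{-n}\le\delta\le n^{-2}$ and $\varepsilon=\sqrt{\log(1/\delta)/n}$.*

*(i) For every program $S$, Algorithm 1 has budget $n$, is $\delta$-calibrated, and reports a value in $[1/n,n]$. For every pair $P$ and every $q\in(0,1)$,*
$$
\sqrt{\widehat R(q)}\le\sqrt{R_S(q)}+400\,\varepsilon .
$$

*(ii) Let $\mathcal X=\{0,1\}$ and $S(x)=x$. At each pair with $P_1\{0\}=P_2\{1\}=\alpha\in[0,\frac14]$, every $\delta$-calibrated procedure with budget $n$ satisfies*
$$
\sqrt{\widehat R(\tfrac12)}\ge\sqrt{R_S(\tfrac12)}+\varepsilon/40 .
$$

*Proof of (i).* The claim is immediate if $400\varepsilon\ge1$. Otherwise $d\le2\log(1/\delta)$ and $m\ge1/(4.1\varepsilon^2)$.

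By Lemma 3.1(a) and (b), the first coordinates of the targets are nondecreasing in their index. Step 2 therefore preserves their order, and the tests in Step 3 are nested. Both coordinates of an interior target are at least $\eta^2/4\ge1/n$. The numbers $b_i$ are decreasing, so the first and last edges show that they all lie in $[1/n,n]$.

Condition on a good pilot. If the tests had error points exactly $y_i$, the probabilities of reporting $b_i$ under the two hypotheses would have ratio $b_i$. By Lemma 3.3, each actual probability differs from this ideal value by at most $2e^{-d}$. There are at most $2\eta^{-2}+1\le n$ possible reports, so the conditional defect is at most $2ne^{-d}$. By (6), the pilot fails to be good with probability at most $2ne^{-d}$. Convexity of the defect gives
$$
\operatorname{def}(Q)\le2ne^{-d}+2\cdot2ne^{-d}\le\delta .
$$

Next, $\ell_q(y_i)<\ell_q(y_{i-1})$ exactly when $b_i>q/(1-q)$. The face-value rule is therefore a test $\hat\psi_i$ whose target minimizes $\ell_q$ over all the original targets. For a good pilot, $\hat z(\phi)\le T_{1/\sqrt m}z_P(\phi)$ for every monotone test. Lemma 3.1(c) and (3) then give
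$$
\min_i\sqrt{\ell_q(y_i)}\le\sqrt{R_S(q)}+181/\sqrt m .
$$
The bias and the other pilots add at most $e^{-d}+2ne^{-d}\le\delta\le1/m$ to the error probability. The claim follows since $182\sqrt{4.1}<400$.

*Proof of (ii).* Here $R_S(\frac12)=\alpha$. Put $\kappa=\varepsilon/10\le\frac1{10}$ and $\alpha'=(\sqrt\alpha+\kappa)^2\le0.36$. Then
$$
\kappa^2\le\kappa\sqrt{\alpha'}\le\alpha'-\alpha\le2\kappa\sqrt{\alpha'}.
$$
Choose the hypothesis by a fair coin. Write $\mathbb E$ and $\mathbb E'$ for expectations at parameters $\alpha$ and $\alpha'$. Let $W=\min(\hat\pi,1-\hat\pi)$ be the error probability claimed by the report, and let $V=(\alpha'-W)_+$.

At $\alpha'$, the true posterior probability lies in $[\alpha',1-\alpha']$. Hence (1) gives $\mathbb E'V\le\delta/2$, and so $\mathbb E'V^2\le\alpha'\delta/2$. Each of the $2n+1$ binary inputs has $\chi^2$ divergence
$$
\frac{(\alpha'-\alpha)^2}{\alpha'(1-\alpha')}\le6.25\,\kappa^2 .
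$$
The likelihood ratio of the whole experiment thus has second moment at most $e^{20n\kappa^2}=\delta^{-1/5}$ under $\mathbb E'$. The assumptions $n\ge200$ and $\delta\le n^{-2}$ imply $2\delta^{4/5}\le\kappa^2$. By Cauchy–Schwarz,
$$
\mathbb EV\le\sqrt{\alpha'\delta^{4/5}/2}\le\tfrac12\kappa\sqrt{\alpha'}\le\tfrac12(\alpha'-\alpha).
$$
Using (1) at $\alpha$, together with $\delta/2\le\kappa^2/4$, we obtain
$$
\widehat R(\tfrac12)\ge\mathbb EW-\tfrac\delta2\ge\alpha'-\mathbb EV-\tfrac\delta2\ge\alpha+\tfrac14(\alpha'-\alpha)\ge(\sqrt\alpha+\kappa/4)^2. \qquad∎
$$

**Remark (Why the setting matters).** Two natural variants of the problem cannot beat $n^{-1/2}$. First, a forecast $\hat p$ of an event with unknown probability $p$ and no covariates has calibration error $\mathbb E|\hat p-p|$, whose minimax order is $n^{-1/2}$.

Second, suppose that we condition on all the simulations in the example of part (ii). The procedure then consists of two laws $K_0,K_1$, one for each value of $X$. The signed measure in (1) is affine in $\alpha$ with slope $K_0-K_1$. Its norms at $\alpha=\frac14$ and $\alpha=\frac14+u$ therefore sum to at least $u\|K_1-K_0\|_1$. When $u$ is a small multiple of $n^{-1/2}$, the two laws of the simulations are close in total variation. So a procedure for which $\mathbb E\|K_1-K_0\|_1$ stays bounded away from zero has mean conditional defect of order at least $n^{-1/2}$ at one of these pairs.

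### 3.4 Implications for practice and design

**Many reports can be combined.** Consider $N$ reports on independent datasets, each using fresh simulations. By Lemma 2.1(i), they can be coupled to exactly calibrated reports with failure probability at most $4N\delta$. Thus any calibration check of level $a$ rejects them with probability at most $a+4N\delta$. By Ville's inequality, their running product reaches $c$ under $\mathcal H_2$ with probability at most $1/c+4N\delta$. At a fixed loss of information, keeping $N\delta$ small requires a budget per report that grows only as $\log N$.

**The program is not trusted.** A coding error, a crude approximation or an unconverged Markov chain inside $S$ can increase $R_S$. None of them affects the calibration guarantee.

## 4. The exact price of exponential calibration

### 4.1 The evidence ceiling

Write $D(P\|P'):=\mathrm{KL}(P_1\|P_1')+\mathrm{KL}(P_2\|P_2')$. For $b\ge1$ define
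$$
J_+(b):=\inf\{D(P\|P'):P_1'\le bP_2'\},\qquad J_-(b):=\inf\{D(P\|P'):P_2'\le bP_1'\}.
$$
These measure how hard it is to rule out a pair whose evidence never exceeds $b$. At $b=1$ both equal
$$
J_0:=\mathrm{KL}(P_1\|\bar P)+\mathrm{KL}(P_2\|\bar P),\qquad\bar P=\tfrac12(P_1+P_2),
$$
which is twice the Jensen–Shannon divergence.

**Lemma 4.1 (Existence of the ceilings).** *The functions $J_\pm$ are continuous, nonincreasing, and strictly decreasing where positive. For $0<r<J_0$, each equation $J_\pm(b)=r$ has a unique root $b_\pm$, and*
$$
e^{J_0-r}\le b_\pm\le(1-e^{-r})^{-1}. \tag{9}
$$

*Proof.* By symmetry it suffices to treat $J_+$, which is clearly nonincreasing. If $P_1'\le bP_2'$, then $\mathrm{KL}(P_1\|P_1')\ge\mathrm{KL}(P_1\|P_2')-\log b$. Also, the pair $(P_1,(1-b^{-1})P_2+b^{-1}P_1)$ is feasible. Hence
$$
J_0-\log b\le J_+(b)\le-\log(1-1/b).
$$

We show that $J_+$ is convex in $\log b$. Take pairs feasible for $b'$ and $b''$, with densities $p_j'$ and $p_j''$, and let $0<t<1$. The functions $g_j=(p_j')^t(p_j'')^{1-t}$ have integrals at most one and satisfy $g_1\le bg_2$, where $b=(b')^t(b'')^{1-t}$. The divergence from $P$ to $(g_1,g_2)$ is the corresponding convex combination of the two divergences. Increase $g_2$ to a probability density $\tilde g_2$, and then increase $g_1$ to a probability density below $b\tilde g_2$. Neither step increases the divergence, which proves convexity. Together with the two bounds, this gives all the assertions. ∎

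For $r\ge J_0$ set $b_\pm=1$. Let $\mathcal R(P)$ be the compact convex set of error points of all tests based on $X$, and define
$$
R_r(q):=\min\bigl\{\ell_q(\alpha,\beta):(\alpha,\beta)\in\mathcal R(P),\ \ 1-\beta\le b_+\alpha,\ \ 1-\alpha\le b_-\beta\bigr\}. \tag{10}
$$
The two constraints say that neither decision carries more evidence than its ceiling. We shall prove that (10) is the best attainable limit.

### 4.2 A construction for finite sample spaces

In this subsection the sample space is finite, with at least two points. A pair is a two-row stochastic matrix $p$, and $\Delta$ is the set of all pairs. A calibrated pair $Q$ with finite support $\mathcal B$ is written in the same way. Say that $p$ *brackets* $Q$ if there are points $x,x'$ with
$$
p_1(x)>(\max\mathcal B)\,p_2(x),\qquad p_1(x')<(\min\mathcal B)\,p_2(x').
$$

**Lemma 4.2 (A polynomial reporting rule).** *Let $G\subset\Delta$ be compact, and suppose that all its members bracket $Q$. Suppose $Q=p^0K$ for some $p^0\in G$ and some stochastic matrix $K$. For every $\zeta\in(0,1)$ there are a matrix of polynomials $F(p)$ and a polynomial $\lambda(p)$ such that*
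$$
pF(p)=\lambda(p)Q\quad\text{on }\Delta,\qquad\lambda(p^0)>1-\zeta,
$$
*and on $G$ the matrix $F(p)$ has positive entries and row sums less than one.*

*Proof.* For $p\in G$, let $\mathcal F(p)$ be the convex set of $(F,\lambda)$ such that $pF=\lambda Q$ and $F$ has positive entries and row sums less than one. Each column of $Q$ lies strictly inside the cone generated by two columns of $p$. It is therefore a combination of all the columns of $p$ with positive coefficients. After scaling down, this shows that $\mathcal F(p)$ is nonempty. Mixing a member of $\mathcal F(p^0)$ with $(K,1)$ gives a member with $\lambda>1-\zeta$.

Bracketing also implies $g(p):=\det(pp^\top)>0$ on $G$. The correction
$$
F\longmapsto F+p^\top(pp^\top)^{-1}(\lambda Q-pF)
$$
extends any member of one of these sets to a continuous selection at nearby $p$. A partition of unity gives a continuous selection $(F^c,\lambda^c)$ on $G$ with the chosen value at $p^0$.

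Approximate $(F^c,\lambda^c)/g$ uniformly on $G$ by polynomials $(\tilde F,\tilde\lambda)$, and put
$$
F=g\tilde F+p^\top\operatorname{adj}(pp^\top)(\tilde\lambda Q-p\tilde F),\qquad\lambda=g\tilde\lambda .
$$
Then $pF=\lambda Q$ identically. For a sufficiently close approximation, all the strict inequalities persist. ∎

If we could report $b$ with probability $F(p)_{xb}$ at $X=x$, and report $1$ otherwise, the result would be exactly calibrated. A polynomial has an unbiased estimator, but its values need not be probabilities. We therefore multiply $F$ by a scalar polynomial weight, which preserves calibration. The weight will make the estimator exponentially small wherever it fails to be a valid rule.

We extend functions on $\Delta$ by making them invariant under rescaling of each row. For such a function $\Phi$, let $\tau(z)$ be the entrywise product $ze^{-\nabla\Phi(z)}$ with its rows normalized.

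**Lemma 4.3 (A weight with controlled gradient).** *Let $p^0$ have positive entries, let $0<r_1<r_2<r_3$, and put $G_i=\{p:D(p^0\|p)\le r_i\}$. There is a $C^1$ function $\Phi:\Delta\to[-r_1,0]$ that vanishes near $p^0$, equals $-r_1$ outside $G_2$, and satisfies $\tau(G_2)\subset G_3$.*

*Proof.* The sets $G_i$ are compact and lie in the relative interior of $\Delta$. Put
$$
\Sigma=\{p:D(p^0\|p)=r_2\},\qquad h(z)=\min_{p\in\Sigma}D(z\|p).
$$
Thus $h(p^0)=r_2$ and $h=0$ on $\Sigma$. Let $\sigma>0$ be the distance from $\Sigma$ to $\Delta\setminus G_3$ divided by the diameter of $\Delta$. Set $\kappa=(r_2-r_1)/3$, and choose $\gamma>0$ with $\gamma+2\gamma/\sigma<\kappa$.

Choose a finite $\Theta\subset\Sigma$ with $\min_{p\in\Theta}D(z\|p)\le h(z)+\gamma$ on $G_2$. Choose $\omega>0$ with $\omega^{-1}\log|\Theta|\le\gamma$. On $G_2$ define
$$
\tilde h(z)=-\frac1\omega\log\sum_{p\in\Theta}e^{-\omega D(z\|p)},\qquad a_p=e^{-\omega\{D(z\|p)-\tilde h(z)\}} .
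$$
The weights $a_p$ sum to one and have entropy at most $\log|\Theta|$. Consequently,
$$
|\tilde h-h|\le\gamma,\qquad\sum_pa_pD(z\|p)\le h(z)+2\gamma .
$$
Take a $C^1$ function $\chi$ with $0\le\chi'\le1$ that equals $-r_1$ on $(-\infty,\kappa]$ and $0$ on $[r_2-\kappa,\infty)$. This is possible because $r_2-2\kappa>r_1$. Set $\Phi=\chi\circ\tilde h$ on $G_2$ and $\Phi=-r_1$ elsewhere. It is constant near $\Sigma$, hence $C^1$, and it vanishes near $p^0$.

Fix $z\in G_2$ and write $\theta=\chi'(\tilde h(z))$. Differentiation shows that $\tau(z)$ is the row normalization of $z^{1-\theta}\prod_{p\in\Theta}p^{\theta a_p}$. The normalizing constants are at most one by Hölder's inequality. Hence
$$
D(z\|\tau(z))\le\theta\sum_pa_pD(z\|p)\le h(z)+2\gamma .
$$
Suppose $\tau(z)\notin G_3$. Then $(1-s)z+s\tau(z)\in\Sigma$ for some $0\le s\le1-\sigma$. Convexity of $D(z\|\cdot)$ gives $h(z)\le(1-\sigma)(h(z)+2\gamma)$, so $h(z)\le2\gamma/\sigma$ and $\tilde h(z)<\kappa$. But then $\theta=0$ and $\tau(z)=z\in G_3$, a contradiction. ∎

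**Proposition 4.4 (Attaining a prescribed report).** *Let $p^0$ have positive entries, and let $Q=p^0K$ be calibrated with finite support in $[1/c_-,c_+]$, where $K$ is stochastic and $c_\pm\ge1$. Suppose that $J_\pm(c_\pm)>r>0$ at $p^0$. For every $\zeta\in(0,1)$ there are $r_1>r$, a neighbourhood $\mathcal U$ of $p^0$, and procedures with budgets $n$ such that:*

*(a) their defects are $O(e^{-r_1n})$ uniformly on $\Delta$;*

*(b) for all large $n$ and all $p\in\mathcal U$, the law of the report under $\mathcal H_j$ is within $2\zeta$ of $Q_j$ in total variation.*

*Proof.* Choose $r<r_1<r_2<r_3<\min_\pm J_\pm(c_\pm)$. Every member of $G_3$ brackets $Q$. Take $F,\lambda$ from Lemma 4.2 with $G=G_3$, and $\Phi$ from Lemma 4.3. By multiplying monomials by powers of the row sums, we may assume
$$
F(p)=\sum_vC_v\,p^v,
$$
where $v$ ranges over nonnegative integer matrices whose two row sums equal a fixed integer $s$.

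Let $N$ be the matrix of simulation counts, and put $z=N/n$. Writing $(N)_v$ for the product of the entrywise falling factorials, define for $n>s$
$$
\widehat F:=\sum_{v\le N}C_v\,\frac{(N)_v}{(n)_s^2}\,e^{n\Phi(N-v)} .
$$
The multinomial formula gives the exact identity
$$
\mathbb E_p\widehat F=W_n(p)F(p),\qquad W_n(p):=\mathbb E_p\,e^{n\Phi(N')}, \tag{11}
$$
where $N'$ counts $n-s$ draws per model.

Uniformly in $z$, we have $(N)_v/(n)_s^2=z^v+O(1/n)$. Also, $n\Phi(N-v)=n\Phi(z)-v\cdot\nabla\Phi(z)+o(1)$. The boundary of $\Delta$ causes no difficulty, because $\Phi$ is constant near it. Thus, uniformly,
$$
\widehat F=e^{n\Phi(z)}\bigl\{F(ze^{-\nabla\Phi(z)})+o(1)\bigr\}. \tag{12}
$$
By homogeneity, $F(ze^{-\nabla\Phi(z)})$ is a positive multiple of $F(\tau(z))$. Its entries are therefore bounded away from zero on $G_2$.

Where $\Phi=0$ the gradient vanishes, so the row sums of this matrix are less than one. By compactness they remain bounded away from one on $\{\Phi\ge-u\}$ for some $u>0$. Elsewhere, the factor $e^{n\Phi}$ tends to zero uniformly. Hence, for all large $n$, the matrix $\widehat F$ has positive entries and row sums at most one whenever $z\in G_2$.

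For such $n$, the procedure is as follows. If $z\in G_2$, report $b$ with probability $\widehat F_{Xb}$, and report $1$ with the remaining probability. If $z\notin G_2$, report $1$. For smaller $n$, always report $1$.

By (12), $\widehat F=O(e^{-r_1n})$ outside $G_2$. By (11), the law of the report under $\mathcal H_j$ is therefore
$$
W_n(p)\lambda(p)\,Q_j+\{1-W_n(p)\lambda(p)\}\,\delta_{\{1\}}+O(e^{-r_1n}),
$$
uniformly on $\Delta$, where $\delta_{\{1\}}$ is the unit mass at $1$. The first two terms have zero defect, which proves (a). Near $p^0$ we have $1-\zeta<\lambda<1$, and $W_n\to1$ uniformly by the law of large numbers. This proves (b). ∎

### 4.3 Optimality for every model pair

**Theorem 4.5 (Exact limit at an exponential tolerance).** *Let $\mathcal A$ be countably generated, and fix $r>0$.*

*(i) Consider any sequence of $e^{-rn}$-calibrated procedures with budgets $n$. For every pair $P$, the distance from $\widehat B_n$ to $[1/b_-,b_+]$ tends to zero in probability under both hypotheses, and*
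$$
\liminf_{n\to\infty}\widehat R_n(q)\ge R_r(q)\quad\text{for every }q\in(0,1).
$$

*(ii) There is one such sequence, depending only on $r$ and the sample space, for which every pair $P$ satisfies*
$$
\sup_{0<q<1}|\widehat R_n(q)-R_r(q)|\longrightarrow0 .
$$

*Proof of (i).* Let $b'>b>b_+$. By Lemma 4.1 there are a pair $P'$ and a number $r'$ with $P_1'\le bP_2'$ and $D(P\|P')<r'<r$. By Lemma 2.2, the event $E_n=\{\widehat B_n\ge b'\}$ has probability $O(e^{-rn})$ at $P'$, under either hypothesis.

Let $\Lambda_n$ be the log-likelihood ratio of the $2n+1$ inputs at $P$ against $P'$. At $P$, the law of large numbers gives $\Lambda_n/n\to D(P\|P')$ in probability. Hence
$$
\mathbb P_P(E_n)\le\mathbb P_P(\Lambda_n>nr')+e^{nr'}\mathbb P_{P'}(E_n)\longrightarrow0 .
$$
The lower end of the interval is symmetric.

The face-value rule is a randomized test, so its error point $(\alpha_n,\beta_n)$ belongs to $\mathcal R(P)$. The defect bound at $P$ gives
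$$
1-\beta_n\le b'\alpha_n+(1+b')e^{-rn}+Q_1(E_n).
$$
Every limit point therefore satisfies $1-\beta\le b_+\alpha$, and by symmetry $1-\alpha\le b_-\beta$. This proves (i).

*Proof of (ii). The procedure.* Fix refining finite partitions $\Pi_k$ that generate $\mathcal A$, and let $p^k$ be the cell probabilities of $P$. For $n\le2$, report $1$. Otherwise use $\lceil\sqrt n\rceil$ draws per model to estimate $p^k$ for each $k\le\log n$. Surround each estimate by the set of pairs within Euclidean distance $n^{-1/8}$. Each mean squared error is at most $2/\sqrt n$, so all these balls contain the true values with probability tending to one.

Consider all $k\le\log n$ and all $e^{-rn}$-calibrated procedures on $\Pi_k$ with budget $n-\lceil\sqrt n\rceil$. This collection includes the constant report $1$. Choose a member that minimizes, to within $1/n$, the supremum of $\int_0^1\widehat R(q)\,dq$ over its ball. Run it with the remaining draws. By convexity of the defect, the combined procedure is $e^{-rn}$-calibrated.

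We claim that
$$
\limsup_{n\to\infty}\int_0^1\widehat R_n(q)\,dq\le\int_0^1R_r(q)\,dq. \tag{13}
$$
If $r\ge J_0$, the constant report is a competitor that proves (13). Suppose that $r<J_0$.

*Reduction to a finite space.* Choose $1<c_\pm<b_\pm$, so that $J_\pm(c_\pm)>r$. A pair $p'$ on $\Pi_k$ lifts to
$$
P_j'=\sum_{C\in\Pi_k}p_j'(C)\,\bar P(\cdot\mid C),
$$
where any probability measure on $C$ is used if $\bar P(C)=0$. Lifting preserves the constraints that define $J_\pm$. The chain rule gives
$$
D(P\|P')=D(p^k\|p')+J_0(P)-J_0(p^k).
$$
By martingale convergence, $J_0(p^k)\to J_0(P)$. Thus $J_\pm(c_\pm)>r$ also holds at $p^k$ for large $k$.

Now replace each cell label, independently with probability $\nu>0$, by a uniformly chosen label. The resulting pair $p^0$ has positive entries. By lower semicontinuity of $D$ and compactness of $\Delta$, it still satisfies $J_\pm(c_\pm)>r$ when $\nu$ is small.

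*The target report.* Let $f_0$ be the lower boundary of $\mathcal R(p^0)$, and put
$$
f(\alpha)=\max\{f_0(\alpha),\ 1-c_+\alpha,\ (1-\alpha)/c_-\}.
$$
Its graph is a convex polygonal line from $(0,1)$ to $(1,0)$, with absolute slopes in $[1/c_-,c_+]$. At each absolute slope, place the vertical extent of the edge as $Q_1$-mass and its horizontal extent as $Q_2$-mass. This defines a calibrated pair $Q$ whose error points have lower boundary $f$. Blackwell's (1953) theorem for two hypotheses states that $f\ge f_0$ holds if and only if $Q=p^0K$ for a stochastic matrix $K$.

Take a sequence of these choices with $c_\pm\to b_\pm$, $k\to\infty$ and $\nu\to0$. If a test $\phi$ attains (10), the error points of $\mathbb E_{\bar P}[\phi\mid\Pi_k]$ at $p^0$ converge to $z_P(\phi)$. It follows that
$$
\limsup\ \min_\alpha\ell_q(\alpha,f(\alpha))\le R_r(q)\quad\text{for every }q .
$$
The minimum on the left is the face-value error probability of $Q$. Given $\zeta\in(0,1)$, Fatou's lemma lets us fix a choice for which its integral is at most $\int R_r+\zeta$.

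*Conclusion.* Apply Proposition 4.4 to the noisy labels, with budget $n-\lceil\sqrt n\rceil$. Since $r_1>r$, the resulting procedure is $e^{-rn}$-calibrated for large $n$. Its integrated error probability is at most $\int R_r+3\zeta$ throughout a fixed neighbourhood of $p^k$. With probability tending to one, the $k$th ball lies in that neighbourhood and every ball contains its true value. The selected procedure then has integrated error probability at most $\int R_r+3\zeta+1/n$. This proves (13).

Finally, the face-value rule and the best rule based on $\widehat B_n$ disagree only when $q$ lies between $\pi$ and $\hat\pi$. By (1), their error probabilities differ by at most $e^{-rn}$. The error probability of the best rule is $1$-Lipschitz in $q$. Thus every subsequence of $\widehat R_n$ has a further subsequence that converges uniformly to a continuous function. By (i) this limit is at least $R_r$, and by (13) it equals $R_r$. ∎

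**Remark (What is lost).** Whenever a Bayes test for $q$ satisfies the two constraints in (10), the optimal procedure attains the Bayes risk in the limit. Exponentially accurate calibration then costs nothing at those prior odds. For small $r$, the upper bound in (9) is approximately $n/\log(1/\delta)$, which plays the role of the smallest Monte Carlo $p$-value, $1/(n+1)$.

### 4.4 Exact calibration under a bound on the half-order overlap

Corollary 2.3 arises because finitely many simulations cannot exclude $P_1=P_2$. A known bound on the half-order overlap $\rho(p)=\sum_x\sqrt{p_1(x)p_2(x)}$ does exclude it.

**Proposition 4.6 (The ceiling $\rho_0^{-2}$).** *Let the sample space be finite with at least two points, let $0<\rho_0<1$, and put $G=\{p:\rho(p)\le\rho_0\}$. Call a procedure exact if, at each $p\in G$, it uses almost surely finitely many simulations and has zero defect.*

*(i) At each $p\in G$, an exact procedure reports a value in $[\rho_0^2,\rho_0^{-2}]$ almost surely.*

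*(ii) Let $p^0\in G$, and let $Q=p^0K$ be calibrated with finite support in $(\rho_0^2,\rho_0^{-2})$, where $K$ is stochastic. For every $\zeta\in(0,1)$, some exact procedure has laws at $p^0$ within $\zeta$ of $Q_1,Q_2$ in total variation.*

*Proof.* (i) Let $b>\rho_0^{-2}$ and fix a point $x$. Choose a positive $p_2'$ with $p_2'(x)=1/b$, and a positive $p_1'$ sufficiently close to the unit mass at $x$. Then $p_1'\le bp_2'$, and $p'\in G$ because its overlap is close to $b^{-1/2}$. By Lemma 2.2, reports above $b$ have probability zero at $p'$. Since $p'$ has full support, they have probability zero at every pair in $G$. The lower bound is symmetric.

(ii) Either of $p_1\le bp_2$ and $p_2\le bp_1$ implies $\rho(p)\ge b^{-1/2}$. Every member of $G$ therefore brackets $Q$. Apply Lemma 4.2, and append a column that assigns the remaining probability to the report $1$. This gives a continuous stochastic matrix $K_0(p)$ with positive entries on $G$, whose output has the required laws.

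We realize $K_0(p)$ by the method of Keane and O'Brien (1994). Given $K_i$, take a sample size $n_i$ so large that
$$
\bar K_i(p):=\mathbb E_pK_i(\hat p)\le\tfrac32K_i(p)\quad\text{on }G,
$$
where $\hat p$ is a nearest point of $G$ to the empirical pair. Uniform continuity and positivity make this possible. Then $K_{i+1}=2K_i-\bar K_i$ is again continuous, stochastic and positive, and $K_0=\sum_{i\ge0}2^{-i-1}\bar K_i$. Choose $i$ with probability $2^{-i-1}$, take $n_i$ draws per model, and report according to row $X$ of $K_i(\hat p)$. ∎

## 5. Discussion

**Implications for Good checks.** A Good check asks whether a program is calibrated. Theorem 3.4 shows that the same inputs suffice to produce a calibrated report to exponential accuracy, whatever the answer. The report is, to that accuracy, the Bayes factor of a randomized summary of the data. It need not be close to the full-data Bayes factor when the program is poor. The simulators are trusted throughout, since they define the models.

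**Connections to other work.** Our constructions are related to Bernoulli factories (Keane and O'Brien, 1994), especially to the link between Bernstein coefficients and exponentially fast simulation established by Nacu and Peres (2005). Dughmi et al. (2017) used such factories to enforce incentive constraints exactly from samples, and Dughmi and Xu (2016) studied approximately valid signalling from samples. Kullback–Leibler neighbourhoods also govern optimal decisions under an exponential reliability requirement in Van Parys et al. (2021). A bounded range of likelihood ratios appears in Huber's (1965) robust tests. In the present setting the bound comes from the simulation budget, although both models are specified correctly.

**Limitations and directions for future work.** The guarantees average over the simulations. By the remark after Theorem 3.4, they cannot in general hold conditionally on one stored set of simulations. The constant $400$ is conservative, and the resulting efficiency bound is informative only for very large budgets. The procedure of Theorem 4.5 establishes an information-theoretic limit, and we give no bound on its running time or rate of convergence. We have not studied either procedure numerically. Finding a practical procedure near the limit (10), and treating more than two models, remain open.

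## References

Barnard, G. A. (1963). Discussion of "The spectral analysis of point processes" by M. S. Bartlett. *J. R. Stat. Soc. B* 25, 294.

Barsode, A. (2026). B-B plot: A tool for accurate model selection using Bayes factors. arXiv:2605.10333.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

Bortolato, E. (2026). Betting against the simulator: Monte Carlo e-processes under adaptive actions. arXiv:2611.37583.

Brümmer, N. and du Preez, J. (2006). Application-independent evaluation of speaker detection. *Computer Speech & Language* 20, 230–275.

Cranmer, K., Pavez, J. and Louppe, G. (2015). Approximating likelihood ratios with calibrated discriminative classifiers. arXiv:1506.02169.

Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *Proc. STOC*.

Dughmi, S. and Xu, H. (2016). Algorithmic Bayesian persuasion. *Proc. STOC*.

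Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.* 28, 181–187.

Good, I. J. (1985). Weight of evidence: A brief survey. *Bayesian Statistics 2*, 249–270.

Gupta, C. and Ramdas, A. (2021). Distribution-free calibration guarantees for histogram binning without sample splitting. *Proc. ICML*. arXiv:2105.04656.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 213–219.

Modrák, M., Stroppel, S. and Bürkner, P.-C. (2025). Simulation-based validation of Bayes factor computation. arXiv preprint.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93–115.

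Okada, K. (2026). Optimality of the half-order exponent in the Turing–Good identities for Bayes factors. arXiv:2602.19838.

Schad, D. J., Nicenboim, B., Bürkner, P.-C., Betancourt, M. and Vasishth, S. (2023). Workflow techniques for the robust use of Bayes factors. *Psychological Methods* 28, 1404–1426.

Sekulovski, N., Marsman, M. and Wagenmakers, E.-J. (2024). A Good check on the Bayes factor. *Behavior Research Methods* 56, 8552–8566.

Van Parys, B. P. G., Mohajerin Esfahani, P. and Kuhn, D. (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Science* 67, 3387–3402.

Vovk, V. and Petej, I. (2014). Venn–Abers predictors. *Proc. UAI*.

Zadrozny, B. and Elkan, C. (2001). Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *Proc. ICML*.
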